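# NON-COMPUTABLE EFFICIENT PATHS IN A CLOSED LEONTIEF MODEL WITH ONE CYCLIC ROOT

Claude

*Autonomous unpublished manuscript*

For an indecomposable, non-singular and non-cyclic Leontief technology, an efficient infinite program can be computed from rational data. One cyclic root is shown to be enough to destroy this. There is a strictly positive rational matrix, and an open set of initial stocks, from which no efficient program can be computed even to within one unit of each good.

## 1. Introduction

Turnpike theory promises that an unlimited future can be planned with a finite amount of work: steer toward the ray of fastest balanced growth and stay near it. For Leontief technologies, McKenzie (1963) and Tsukui (1966) justified this advice over long finite horizons. Alkan (1979) gave an exact version for the infinite horizon. If the capital matrix is indecomposable, non-singular and non-cyclic, each efficient program enters a 'stable cone' in finite time and then follows a linear recurrence. He suggested that an algorithm could be built on this, and reported that the conclusion can fail when there is a cyclic root. One might expect such a root merely to replace the turnpike by an oscillation.

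We show that it can make efficient planning impossible. Section 2 confirms that an algorithm exists under Alkan's assumptions. We then construct a strictly positive rational matrix that meets all of them except for one simple cyclic root. From every stock in a certain open set, efficient programs exist and form a convex set. Yet no algorithm, deterministic or random, can follow one of them to within one unit of each good. Every computable program from such a stock is beaten by another, in all goods and by a fixed percentage, from some date on (Theorem 2). The model has one process for each good, no joint production and no objective function.

The main work is a structure theorem (Theorem 1). Take any rational system of linear inequalities between consecutive points of a unit cube that has an infinite path starting at the origin. Its paths from the origin are then, up to a linear change of variables and the first period, exactly the efficient programs of a positive Leontief model with one cyclic root. This holds for an open set of initial stocks.

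Non-computable solutions are known elsewhere in economics, for example best responses in Nachbar and Zame (1996) and equilibria in Richter and Wong (1999). There the data include strategies or preferences given by algorithms; here the technology is one rational matrix. Lee, Boche and Kutyniok (2023) show that optimizers of linear programs cannot be computed uniformly from real coefficients, and Löfberg (2026) proves that stability of linear model predictive control is undecidable. Those results concern families of problems rather than the solutions of one problem. Karimov, Ouaknine and Worrell (2026) prove that a stationary system of linear inequalities with an infinite path has one in closed form, when the starting point is free. Efficiency must therefore be made to select a starting point as well as to enforce the inequalities. The appendix adapts familiar devices from computability theory, which are credited there.

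## 2. The model and prices

*Notation.* Superscripts denote coordinates, $e_i$ is a unit vector, and $\|\cdot\|$ is the maximum norm. Vector inequalities are coordinatewise, and $>$ is strict in every coordinate.

*Definitions.* (1) Let $A\ge0$ be an $n\times n$ matrix. For any sequence $(z_t)$ in $R^n$, *investment* and *idle capacity* are
$$x_t=z_{t+1}-z_t,\qquad s_t=z_t-Ax_t=(I+A)z_t-Az_{t+1}.$$
The sequence is a *program* if $x_t\ge0$ and $s_t\ge0$ for all $t$.

(2) A program is *efficient* if no program $(z'_t)$ from the same initial stock has $z'_N\ge z_N$, $z'_N\ne z_N$ at some date $N$. The efficient programs from $z>0$ form the set $K^z$.

(3) For row vectors $(p_t)$, put $q_t=p_t-p_{t+1}$ (the *rentals*) and $r_t=q_tA-p_{t+1}$. Then
$$p_tz_t-p_{t+1}z_{t+1}=q_ts_t+r_tx_t. \tag{1}$$
We call $(p_t)$ a *price sequence* if all $q_t,r_t\ge0$. It *supports* a program if $p_tz_t$ is constant. By (1), a program supported by strictly positive prices is efficient; see Malinvaud (1953).

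(4) A program is *computable* if an algorithm, given $t$ and $k$, returns a rational vector within $2^{-k}$ of $z_t$.

Let $\lambda$ be the Frobenius root of $A$, with right and left eigenvectors $e$ and $\bar e$, and let $\mu=1+1/\lambda$. Another root $\lambda'$ is *cyclic* if $|1+1/\lambda'|=\mu$. Alkan's assumptions are:

(H.1) $A$ is indecomposable.

(H.2) $A$ and $I+A$ are non-singular.

(H.3) $A$ has no cyclic root.

We always assume (H.1) and (H.2), and put $G=I+A^{-1}$. Then
$$z_{t+1}=Gz_t-A^{-1}s_t,\qquad \bar ez_{t+1}=\mu\bar ez_t-\bar es_t/\lambda. \tag{2}$$
Since $\bar e>0$, along every program $\mu^{-t}z_t$ is bounded and $\mu^{-t}s_t\to0$.

The $N$-period programs from $z$ form a polytope. Those whose last stock is undominated form a non-empty union of its faces. Their earlier stocks are also undominated, because a surplus can be carried forward idle. By compactness, $K^z$ is non-empty.

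The following proposition only carries out Alkan's suggestion.

**Proposition.** *There is an algorithm which, given a rational $A$ satisfying (H.1)–(H.3) and a rational $z>0$, finds algebraic vectors $z_1,\dots,z_N$ whose continuation by $z_{t+1}=Gz_t$ is an efficient program from $z$.*

*Proof.* Let $V$ be the real invariant subspace of $G$ belonging to roots of modulus below $\mu$. Let $\bar V$ be the left invariant subspace belonging to roots of modulus above $\mu$. By Alkan (1979, Theorem 1 and proof of Theorem 2), every efficient program has non-zero, non-negative supporting prices such that, from some date on,
$$z_{t+1}=Gz_t,\quad p_{t+1}=p_tG^{-1},\quad z_t\in Re+V,\quad p_t\in R\bar e+\bar V.$$
The components along $e$ and $\bar e$ are positive, since $z_t>0$ and $p_tz_t=p_0z>0$.

Compute Euclidean norms on $V$ and $\bar V$ that are not increased by $G/\mu$ and $\mu G^{-1}$, respectively. Let $S_0$ and $\bar S_0$ consist of the positive multiples of $e+v$ and $\bar e+\bar v$, where $v$ and $\bar v$ range over small balls. Choose the balls so that $A^{-1}y\ge0$ on $S_0$, and so that $p>0$ and $p\ge pG^{-1}$ on $\bar S_0$. All this can be done with algebraic numbers.

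For $N=1,2,\dots$, use Tarski's (1951) procedure to look for an $N$-period program from $z$ and supporting prices with $z_N\in S_0$ and $p_N\in\bar S_0$. By the quoted result the search succeeds. Continuing an algebraic solution by $G$ and $G^{-1}$ gives a program supported by strictly positive prices. ∎

## 3. A cyclic technology with four sectors

The model of the next section will aggregate to the matrix
$$B=\frac16\begin{pmatrix}6&6&6&6\\24&6&1&5\\3&6&7&8\\3&6&10&5\end{pmatrix},$$
which plays the part of $A$ in this section.

The plane $W=\{(a,b,a,a)\}$ is invariant. On it $B$ acts by $(a,b)\mapsto(3a+b,\,5a+b)$, with roots $2\pm\sqrt6$. The vector $g=(0,2,-1,-1)$ is a right eigenvector with root $1/2$, and $(0,0,1,-1)$ is a left eigenvector with root $-1/2$. Hence $\mu^2=3/2$, and the roots of $G$ are $\mu,-\mu,3,-1$. The only cyclic root of $B$ is $2-\sqrt6$.

Multiplication verifies that
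$$B^{-1}e_1=\tfrac12(-3,19,-7,-7),\qquad B^{-2}e_1=\tfrac12(7,-8,-1,-1), \tag{3}$$
and that $(I+B)h=(I+2B)w=e_1$, where
$$h=\tfrac13(4,-9,2,2),\qquad w=\tfrac12(14,0,59,-79).$$

Call the following quantities *charged*:

- all $s_t^i$ with $t\ge1$, except $s_t^1$ at odd dates;
- $x_t^2$ at even dates $t\ge2$.

A sequence $(z_t)_{t\ge1}$ is *regular* if its charged quantities vanish. Put
$$c_{2k}=\mu^{2k}(3,5,3,3),\quad c_{2k+1}=\mu^{2k}(4,5,4,4),\quad v_{2k}=Bw,\quad v_{2k+1}=(I+B)w.$$
The sequence $(c_t)$ uses full capacity. Its investments are $\mu^{2k}(1,0,1,1)$ at date $2k$ and $\frac12\mu^{2k}(1,5,1,1)$ at date $2k+1$. For any $\kappa,u,u_0$, the sequence
$$z_1=\kappa c_1+uv_1+(u_0-u)h,\qquad z_t=\kappa c_t+uv_t\quad(t\ge2) \tag{4}$$
is regular, with $s_1^1=u_0$ and $s_3^1=s_5^1=\dots=u$. The vectors $c_1,v_1,h$ are linearly independent.

We need two systems of prices. The first is
$$\pi_0=\tfrac32(5,3,3,3),\qquad \pi_1=(5,4,4,4),\qquad \pi_{t+2}=\tfrac23\pi_t.$$
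Its rentals at dates 0 and 1 are $\frac12(5,1,1,1)$ and $(0,1,1,1)$, and all its $r_t$ vanish. So every program has a *limit value*
$$\Phi=\lim\pi_tz_t.$$
Note that $\pi_tc_t=72$.

The second system has mixed signs:
$$p'_1=(529,92,-430,-214),\quad p'_2=(529,-69,-283,-131),\quad p'_{t+2}=p'_t/24.$$
For it,
$$q'_1=(0,161,-147,-83),\qquad r'_1=0,$$
$$24q'_2=(12167,-1748,-6362,-2930),\qquad 24r'_2=1035e_2.$$
For $t\ge1$ let $p_t=\pi_t+p'_t/2719$. The weight is chosen so that
$$p_1=\theta B,\qquad \theta=(9132,1164,0,672)/2719. \tag{5}$$
Using the $q_t,r_t$ of $(p_t)$, define the *value loss* of a program, in the manner of Radner (1961), by
$$\Lambda=\sum_{t\ge1}(q_ts_t+r_tx_t).$$

**Lemma 1.** (i) *For every program, $\Phi=p_1z_1-\Lambda$ and $\Lambda\ge0$, with $\Lambda=0$ exactly when the program is regular. Each charged $s_t^i$ is $O(\mu^t\Lambda)$. Also $x_2^2$, $x_4^2$ and $p'_1z_1$ are $O(\Lambda)$.*

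(ii) *A regular sequence is determined by $z_1$. There are rational linear forms $\nu_0,\nu_1$ such that every program has $s^1_{2k+1}=\nu_k(z_1)+O(\Lambda)$ for $k=0,1$.*

*The implied constants are absolute.*

*Proof.* (i) Coordinatewise, $|q'_t|/2719\le\frac12(\pi_t-\pi_{t+1})$. This is seen directly for $t=1,2$, and follows for later dates. So $\Lambda$ is a combination of the charged quantities with strictly positive weights. The weight of a charged $s_t^i$ is at least a constant times $\mu^{-t}$.

Since $24>\mu^2$, we have $p'_tz_t\to0$. Summing (1) for $(p_t)$ gives the formula for $\Phi$. Summing it for $(p'_t)$ gives $|p'_1z_1|\le2719\Lambda$.

(ii) By (2),
$$x_{2k+2}=B^{-1}(Gz_{2k+1}-B^{-1}s_{2k+1}-s_{2k+2}).$$
By (3), the coefficient of $s^1_{2k+1}$ in the second coordinate is $4$. Thus $s^1_{2k+1}$, and with it $z_{2k+2}$ and $z_{2k+3}$, are fixed linear functions of $z_{2k+1}$ and the charged quantities of dates $2k+1$ and $2k+2$. Both claims follow. ∎

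Let $S=\{(a,b,a,a):5a/4\le b\le5a/3\}$. The stock $c_0$ lies on one edge of $S$. The next lemma says that from there one can cross $S$ with arbitrarily little loss of value.

**Lemma 2.** *If $\omega\in S$ and $\pi_0\omega<72\kappa$, there is a program of some even length $2L$ with $z_0<\kappa c_0$ and $z_{2L}>\mu^{2L}\omega$.*

*Proof.* From $(a,b,a,a)$, two periods of full capacity require investments in $W$ whose first two coordinates are
$$\tfrac12(b-a,\;5a-3b)\qquad\text{and}\qquad\tfrac12(2a-b,\;4b-5a). \tag{6}$$
These are strictly positive in the relative interior of $S$.

Choose an interior point $\omega'>\omega$ with $\pi_0\omega'=72\kappa'<72\kappa$. Choose $\omega''$ on the open segment from $\kappa'c_0$ to $\omega'$, close enough to $\kappa'c_0$ that $\omega''<\kappa c_0$. Then $\omega'-\omega''$ is a positive multiple of $\Delta=(3,-11,3,3)$.

Let $y\in W$ and $\eta>0$. Start from $y+4\eta g$, use full capacity for one period, and leave $15\eta e_1$ idle in the next. By (2) and (3), the resulting stock is
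$$\mu^2y+36\eta g-15\eta B^{-1}e_1=\mu^2(y+5\eta\Delta+4\eta g).$$
The investments differ from those in (6) by $O(\eta)$. For small $\eta$ they are therefore positive for all $y$ between $\omega''$ and $\omega'$.

Take $L$ large, define $\eta$ by $5L\eta\Delta=\omega'-\omega''$, and repeat this step $L$ times, rescaling by $\mu^2$ each time. The program leads from $\omega''+4\eta g<\kappa c_0$ to $\mu^{2L}(\omega'+4\eta g)>\mu^{2L}\omega$. ∎

## 4. The set of efficient programs

Let $\mathcal R\subset[0,1]^d\times[0,1]^d$ be a rational polytope. A *path* is a sequence $(\xi_k)_{k\ge0}$ with $\xi_0=0$ and $(\xi_k,\xi_{k+1})\in\mathcal R$ for all $k$. Assume that a path exists. In this section we build a Leontief model whose efficient programs reproduce the paths (Theorem 1).

Each sector of $B$ will be split into a group of sectors. The stocks in group 3 will hold the current point of the path. The idle capacities in group 1 will be the slacks of the inequalities. An initial shortage of one good in group 2 will force the path to start at the origin.

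We first rewrite $\mathcal R$. For $\delta=(\delta^0,\dots,\delta^d)$, let $\xi(\delta)=(\delta^0-\delta^i)_{i=1}^d$, and let $f(\delta)$ be the average of the coordinates of $\delta$. In each inequality defining $\mathcal R$, substitute $\xi(\delta)$ and $\xi(\delta')$, and multiply the constant term by $\delta^0$. This gives linear inequalities $\ell(\delta,\delta')\ge0$. Add $\ell=\delta'^0-\delta^0$ to the list.

For a small rational $\varepsilon>0$, consider the forms
$$\pm\delta^i,\qquad\pm\varepsilon^2\delta'^i,\qquad\pm f(\delta),\qquad\pm\varepsilon^2f(\delta'),\qquad\pm\big(\delta^0-\varepsilon^2\ell(\delta,\delta')\big), \tag{7}$$
for all $i$ and $\ell$. Let $m$ be their number.

**Lemma 3.** *For small $\varepsilon$, the following are equivalent for a sequence $(\delta_k)_{k\ge1}$:*

(a) *$f(\delta_1)=1$, and all forms (7) are at least $-1$ at every $(\delta_k,\delta_{k+1})$.*

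(b) *All $\delta_k^0=1$, and $(\xi(\delta_{k+1}))_{k\ge0}$ is a path.*

*Proof.* Under (a), $\|\delta_k\|\le1$ for all $k$, so $\delta_1=(1,\dots,1)$. If $\delta_k^0=1$, the last forms give $\ell(\delta_k,\delta_{k+1})\ge0$ for every $\ell$. In particular $\delta_{k+1}^0=1$, and (b) follows by induction. Under (b), $\delta_k\in[0,1]^{d+1}$ and $0\le\varepsilon^2\ell\le2$ for small $\varepsilon$, which gives (a). ∎

*The technology.* Take four groups of $m$, $m-d-1$, $d+2$ and $1$ sectors, so that $n=2m+2$. Index group 1 by the forms (7). Let $\alpha$ be the sector of $+\varepsilon^2f(\delta')$ and $\beta$ the sector of $-f(\delta)$. Fix a sector $j_i$ in group $i$ for $i=1,2,4$.

Let $M:R^n\to R^4$ take group averages, and let $J:R^4\to R^n$ copy each coordinate throughout its group. Write $\bar z=Mz$ and $\tilde z=z-J\bar z$. Let $Z_i$ be the space of vectors on group $i$ with sum zero, and let $Z'=Z_2\oplus Z_3$. Then $\tilde z\in Z_1\oplus Z'$, and both summands have dimension $m-1$. Identify $Z_3$ with $R^{d+1}$ by a rational basis.

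The vector of forms (7) lies in $Z_1$. It can be written
$$(Q_0+\varepsilon^2Q_1)\delta+\varepsilon^2P_0\delta',$$
where $Q_0,Q_1,P_0:Z_3\to Z_1$ do not depend on $\varepsilon$, and $Q_0,P_0$ are injective. Extend $Q_1$ by zero on $Z_2$. Extend $P_0$ and $Q_0$ to rational isomorphisms $Z'\to Z_1$, in such a way that
$$(Q_0y)^\alpha=-y^{j_2}\qquad\text{for all }y\in Z'. \tag{8}$$
This is possible because both sides of (8) vanish on $Z_3$. First extend $Q_0$ to an isomorphism from the hyperplane $y^{j_2}=0$ onto the hyperplane where coordinate $\alpha$ is zero, and then add one basis vector.

Put $P=\varepsilon P_0$ and $Q=(Q_0+\varepsilon^2Q_1)/\varepsilon$. Define $F$ and $D$ on $Z_1\oplus Z'$, and the matrix $A$, by
$$F(y,y')=(Py',-Q^{-1}y),\qquad D=F(I-F)^{-1},\qquad Az=JB\bar z+D\tilde z.$$

The maps $P,Q^{-1},F,D$ are all $O(\varepsilon)$. So for small $\varepsilon$ the rational matrix $A$ is strictly positive. It is the direct sum of $B$ and $D$, and $I+D^{-1}=F^{-1}$ has only roots of modulus greater than $\mu$. Hence $A$ satisfies (H.1) and (H.2), has the same $\mu$ as $B$, and has one cyclic root, which is simple.

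The map $M$ takes programs of $A$ to programs of $B$, and $J$ does the reverse. For a program of $A$, we write $\Phi$ and $\Lambda$ for the limit value and the loss of its averages.

To describe the deviations, define $a_t,b_t\in Z'$ by $(I+D)\tilde z_t=(Qa_t,b_t)$. Since $I+D=(I-F)^{-1}$,
$$\begin{aligned}\tilde z_t&=(Qa_t-Pb_t,\;a_t+b_t),\qquad D\tilde z_t=(Pb_t,\,-a_t),\\ \tilde s_t&=(Qa_t-Pb_{t+1},\;b_t+a_{t+1}).\end{aligned} \tag{9}$$

**Lemma 4.** *For small $\varepsilon$ there is a linear map $\zeta:R^n\to R^4$ such that every program from $z$ has $\Phi\le p_1\zeta(z)$. Equality holds if and only if*
$$\Lambda=0,\qquad s_0^{j_1}=s_0^{j_2}=s_0^{j_4}=s_1^\alpha=s_3^\beta=0. \tag{10}$$
*If (10) holds, then $\bar z_1=\zeta(z)$, and there are $y_0\in Z'$ and $y_1,y_2,\ldots\in Z_3$ with*
$$\tilde z_{2k+1}=(Qy_k,\,y_k)\quad(k\ge0),\qquad\tilde z_{2k}=(Py_k,\,-y_k)\quad(k\ge1). \tag{11}$$

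*Proof.* The constants in $O(\cdot)$ below are independent of $\varepsilon$, of $z$ and of the program.

A non-negative vector on a group is bounded by a constant times its average. So Lemma 1 and (9) show that, for $k\ge1$, each of
$$Qa_{2k}-Pb_{2k+1},\qquad b_{2k-1}+a_{2k},\qquad b_{2k}+a_{2k+1}$$
is $O(\mu^{2k}\Lambda)$. The first two give
$$b_{2k-1}=-Q^{-1}Pb_{2k+1}+O(\mu^{2k}\Lambda).$$
Here $Q^{-1}P=O(\varepsilon^2)$, and $\mu^{-t}b_t$ is bounded. Iterating forward, we obtain
$$b_{2k-1},\ a_{2k}=O(\mu^{2k}\Lambda).$$
By (9), the $Z'$-component of $\tilde x_{2k}$ is therefore $2a_{2k+1}+O(\mu^{2k}\Lambda)$.

If $\Lambda=0$, all these errors vanish, and no sector of group 2 invests at date $2k$. Thus $a_{2k+1}\in Z_3$ for $k\ge1$, and (11) holds with $y_k=a_{2k+1}$.

In general, let $y_k$ be the $Z_3$-component of $a_{2k+1}$ for $k=1,2$. Since $\bar x_2^2$ and $\bar x_4^2$ are $O(\Lambda)$,
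$$a_{2k+1}=y_k+O(\Lambda),\qquad b_{2k}=-y_k+O(\Lambda)\qquad(k=1,2).$$
By (8), (9) and the choice of $\alpha$ and $\beta$,
$$s_1^\alpha=\bar s_1^1-a_1^{j_2}/\varepsilon+\varepsilon f(y_1)+O(\varepsilon\Lambda),$$
$$s_3^\beta=\bar s_3^1-f(y_1)/\varepsilon+O(\Lambda/\varepsilon).$$
Eliminate $f(y_1)$ and use Lemma 1(ii):
$$a_1^{j_2}=\varepsilon\nu_0(\bar z_1)+\varepsilon^3\nu_1(\bar z_1)-\varepsilon s_1^\alpha-\varepsilon^3s_3^\beta+O(\varepsilon\Lambda). \tag{12}$$

Define $L_\varepsilon:R^4\to R^4$ by
$$L_\varepsilon y=\big((By)^1,\ (By)^2-\varepsilon\nu_0(y)-\varepsilon^3\nu_1(y),\ (By)^4,\ p'_1y\big).$$
If $L_0y=0$, then $p_1y=0$ by (5), and hence $\pi_1y=0$. As $\pi_1=\frac12(5,1,1,1)B$, this gives $(By)^3=0$, so $y=0$. Therefore $L_\varepsilon$ is invertible for small $\varepsilon$, and by (5)
$$p_1L_\varepsilon^{-1}=(\theta^1,\theta^2,\theta^4,0)+O(\varepsilon). \tag{13}$$

Let $z^+=(I+A)z$, and define $\zeta(z)$ by
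$$L_\varepsilon\zeta(z)=\big((z^+)^{j_1},(z^+)^{j_2},(z^+)^{j_4},0\big).$$
By (9), $s_0=z^+-JB\bar z_1-(Pb_1,-a_1)$. Read this equation at $j_1,j_2,j_4$, and use (12), $b_1=O(\Lambda)$ and $p'_1\bar z_1=O(\Lambda)$. The result is
$$L_\varepsilon(\bar z_1-\zeta(z))=\big(-\sigma_1+O(\varepsilon\Lambda),\ -\sigma_2+O(\varepsilon\Lambda),\ -\sigma_4,\ O(\Lambda)\big), \tag{14}$$
where
$$\sigma_1=s_0^{j_1},\qquad\sigma_2=s_0^{j_2}+\varepsilon s_1^\alpha+\varepsilon^3s_3^\beta,\qquad\sigma_4=s_0^{j_4}.$$
Since $\Phi=p_1\bar z_1-\Lambda$, (13) and (14) give
$$p_1\zeta(z)-\Phi=(1+O(\varepsilon))\Lambda+\sum_{i=1,2,4}(\theta^i+O(\varepsilon))\sigma_i.$$
For small $\varepsilon$ all four coefficients are positive. This proves the inequality and the criterion (10). Under (10), equation (14) gives $\bar z_1=\zeta(z)$. ∎

By (9), deviations of the form (11) have
$$\tilde s_{2k+1}=(Qy_k+Py_{k+1},\,0)\quad(k\ge0),\qquad\tilde s_{2k}=0\quad(k\ge1). \tag{15}$$
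If $y_k=\varepsilon u\delta_k$ for $k\ge1$, then $Qy_k+Py_{k+1}$ is $u$ times the vector of forms (7) at $(\delta_k,\delta_{k+1})$.

**Lemma 5.** *For small $\varepsilon$ there are a non-empty open cone $U$ of positive stocks and rational linear forms $\kappa,u,u_0$, positive on $U$, with the following property. For every $z\in U$ and every $(\delta_k)$ as in Lemma 3, some program from $z$ satisfies (10), has averages (4), and has deviations (11) with $y_k=\varepsilon u\delta_k$ for $k\ge1$.*

*Proof.* We construct programs from $n$ parameters and then solve for the parameters. These are $\kappa,u,u_0$ and the $n-3$ coordinates of $s_0$ other than $j_1,j_2,j_4$. The three remaining coordinates of $s_0$ are set to zero.

Define $z_t$ for $t\ge1$ by (4) and (11), with
$$y_k=\varepsilon u\delta_k\quad(k\ge1),\qquad y_0=Q^{-1}\big(u_0(e_\beta-e_\alpha)-Py_1\big).$$
Put
$$x_0=(I+A)^{-1}(z_1-s_0),\qquad z=z_1-x_0=Ax_0+s_0.$$
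As $\delta_1=(1,\dots,1)$, the vectors $z_1,x_0,z$ are linear in the parameters and independent of the path.

Suppose $u,u_0>0$. By (15) and Lemma 3, $s_t\ge0$ for $t\ge1$, and $s_1^\alpha=s_3^\beta=0$. At even dates $t\ge2$, investment in group 2 is zero. Every other investment at a date $t\ge1$ is at least $\kappa/2-C(u+u_0)$, for a constant $C>0$ independent of the date and the path.

We therefore have a program satisfying (10), with $z>0$, whenever all parameters are positive, $\kappa>2C(u+u_0)$ and $x_0>0$. These conditions define an open cone of parameters.

This cone is non-empty. Take $u=u_0=1$, and let $s_0$ be $1$ on group 1 except at $j_1$, and $0$ elsewhere. Then
$$\bar x_0=\kappa(1,0,1,1)+w-(1-1/m)h,$$
so $\bar x_0^2=3(1-1/m)$. The deviation $\tilde x_0=(I-F)(\tilde z_1-\tilde s_0)$ does not depend on $\kappa$. Its $Z'$-component is $O(\varepsilon)$, because $y_0$ and $Q^{-1}$ are. So $x_0>0$ when $\varepsilon$ is small and $\kappa$ is large. Now raise the zero parameters slightly.

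On this cone $\bar z_1=\zeta(z)$ by Lemma 4. By linearity the same identity holds for all parameter values. Thus $z$ determines $\bar z_1$, hence $\kappa,u,u_0$, hence $z_1$ and $s_0$. The rational linear map from parameters to $z$ is therefore an isomorphism. Let $U$ be the image of the cone. ∎

Fix $\varepsilon$ small enough for all of the above.

**Theorem 1.** *Let $\mathcal R\subset[0,1]^d\times[0,1]^d$ be a rational polytope that has a path. There is a rational matrix $A>0$ that satisfies (H.1) and (H.2) and has exactly one cyclic root, which is simple, with the following property. For some non-empty open cone $U$ of positive stocks, some rational linear form $u>0$ on $U$, and some rational linear map $X:R^n\to R^d$, every $z\in U$ satisfies:*

(i) *$K^z$ is convex, and the map $(z_t)\mapsto(Xz_{2k+3}/u(z))_{k\ge0}$ takes $K^z$ onto the set of paths. Two efficient programs with the same image coincide from date 2 on.*

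(ii) *If a program $(z_t)$ from $z$ is not efficient, another program from $z$ has $z'_N>z_N$ at some date $N$.*

*Proof.* Let $z\in U$, and let $(z_t^*)$ be a program given by Lemma 5. Then $z_t^*-\kappa Jc_t$ is bounded, so its limit value is $72\kappa$. By Lemma 4 this is the largest limit value attainable from $z$. We show that $K^z$ consists of the programs that attain it.

Suppose $(z_t)$ attains it, and another program has $z'_N\ge z_N$, $z'_N\ne z_N$. Continue the latter with the investments of $(z_t)$. Its limit value is again $72\kappa$. But the surplus stays idle forever, so its loss is positive, contrary to Lemma 4. Hence $(z_t)$ is efficient.

Suppose instead that $(z_t)$ has $\Phi<72\kappa$. By (2), the bounded sequence $\hat z_t=\mu^{-t}z_t$ satisfies $\hat z_{t+1}=\mu^{-1}G\hat z_t+o(1)$. Its components belonging to roots of $G$ of modulus other than $\mu$ therefore tend to zero. So along a subsequence $\hat z_{2k}\to J\omega$, with $\omega\in W$. The limiting investments (6) are non-negative, so $\omega\in S$. Also $\pi_0\omega=\Phi<72\kappa$.

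Take the finite program of Lemma 2 and apply $\mu^{2k}J$ to it. For large $k$ its initial stock is below $z_{2k}^*$. We may thus follow $(z^*_t)$ to date $2k$ and then use the investments of this finite program, leaving the surplus idle. If $k+L$ is a large index of the subsequence, the stock reached at date $2k+2L$ exceeds $z_{2k+2L}$ in every good. This proves the description of $K^z$, and also (ii). Since $\Phi$ is linear, $K^z$ is convex.

Every efficient program now satisfies (10). By Lemma 4 and Lemma 1(ii), its averages for $t\ge1$ are those of $(z_t^*)$, and its deviations have the form (11). Put $\delta_k=y_k/(\varepsilon u)$ for $k\ge1$. By (15), the conditions $s_{2k+1}\ge0$ for $k\ge1$ and $s_3^\beta=0$ are exactly (a) of Lemma 3.

Define $Xz$ by applying $\xi(\cdot)/\varepsilon$ to the $Z_3$-component of $\tilde z$. Then $Xz_{2k+3}/u=\xi(\delta_{k+1})$, and this sequence is a path. Every path arises, by Lemma 5. Finally, the path determines $y_1,y_2,\dots$, and so determines $z_t$ for $t\ge2$. ∎

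## 5. Non-computability

Two disjoint sets of integers are *computably inseparable* if no computable set contains the first and avoids the second. The next lemma is proved in the appendix.

**Lemma 6.** *There are a rational polytope $\mathcal R\subset[0,1]^d\times[0,1]^d$ having a path, a rational linear form $\psi$, and computably inseparable sets $N_0,N_1$, such that every path satisfies*
$$\psi(\xi_k)\ge2/5\quad(k\in N_0),\qquad\psi(\xi_k)\le-2/5\quad(k\in N_1).$$

Say that a sequence $(\hat z_t)$ of rational vectors *tracks* $K^z$ if some $(z_t)\in K^z$ has $\|\hat z_t-z_t\|\le1$ for all $t$.

**Theorem 2.** *There are a rational matrix $A>0$, satisfying (H.1) and (H.2) and having one simple cyclic root and no other, and a non-empty open set of stocks $z>0$, for each of which $K^z$ is non-empty and convex and the following hold.*

(i) *No computable sequence tracks $K^z$. In particular, no efficient program is computable.*

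(ii) *An algorithm that tosses fair coins tracks $K^z$ with probability zero.*

(iii) *For every computable program $(z_t)$ from $z$ there are $\eta>0$ and a computable program $(z'_t)$ from $z$ with $z'_t\ge(1+\eta)z_t$ for all large $t$.*

*Proof.* Apply Theorem 1 to the polytope of Lemma 6, and let $\varphi=\psi X$. Take the open set of $z\in U$ for which $\frac25u(z)$ exceeds the sum of the absolute values of the coefficients of $\varphi$. It is non-empty because $U$ is a cone.

(i) If $(\hat z_t)$ tracks $K^z$, the set $\{k:\varphi(\hat z_{2k+3})>0\}$ contains $N_0$ and avoids $N_1$. So it is not computable, and neither is $(\hat z_t)$.

(ii) We use the majority argument, as in Jockusch and Soare (1972). If the claim fails, some coin-tossing algorithm computes a separating set with positive probability. By the Lebesgue density theorem, we can fix finitely many initial tosses so that this probability exceeds $2/3$.

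Given $k$, simulate the algorithm on all finite continuations of these tosses until one answer for $k$ has accumulated probability above $1/3$. This must happen. For $k\in N_0\cup N_1$, the wrong answer has probability below $1/3$. We have computed a separating set, which is a contradiction.

(iii) By (i) and Theorem 1(ii), some finite program from $z$ has $z'_N>z_N$. Multiply its investments by a factor slightly below 1. Since $z>0$, all its capacity constraints become strict, so the investments can then be made rational. Choose a rational $\eta>0$ with $z'_N\ge(1+\eta)z_N$, and continue with the investments $(1+\eta)x_t$. ∎

We close with the scope of the result. The matrix is necessarily exceptional, since (H.3) holds for almost every positive matrix and then the Proposition applies. The initial stock need not be exceptional, although some stocks, such as $e$, do have computable efficient programs. We have not tried to make the number of sectors small. The theorem concerns exact efficiency and errors measured in units of goods. In relative terms all these efficient programs approach the explicit cycle $\kappa Jc_t$, and the gain $\eta$ in (iii) depends on the program.

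## Appendix

We prove Lemma 6. The notation here is independent of Sections 3 and 4.

Step 1 is a finite-injury argument of the kind used by Martin and Pour-El (1970). The symmetric relation in Step 2 was suggested by the reflection construction of Ben-Tal and Nemirovski (2001). Step 3 is a standard simulation, in the manner of Siegelmann and Sontag (1995). Step 4 replaces complementarity by a zero duality gap; compare Mangasarian (1976).

*Step 1. A stack that cannot be predicted.* Consider infinite words in the letters push, pop$_0$, pop$_1$ and wait, read as operations on an initially empty stack. Pops may occur only when the stack is non-empty. A pop is *matched* with the push whose item it removes. A *predictor* is a total function with values in $\{0,1\}$ that takes the value $b$ at $j$ whenever the $j$th push is matched with pop$_b$.

We construct a computable word with infinitely many pushes and no computable predictor. Enumerate the partial computable functions as $\phi_1,\phi_2,\dots$. At stage $s$, look for the least unmarked $i$ such that the stack has an item at height $i$, placed by the $j$th push say, and $\phi_i(j)$ halts within $s$ steps with a value $b\in\{0,1\}$. If there is such an $i$, mark it, and write pop$_{1-b}$ until that item has been removed. In either case, end the stage by writing push.

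If $i$ is ever marked, $\phi_i$ is not a predictor. Suppose $\phi_i$ is total, has values in $\{0,1\}$, and $i$ is never marked. After some stage no index $i'\le i$ is newly marked, so no item at height at most $i$ is removed. Height $i$ is then eventually occupied by a permanent item, and $\phi_i$ halts on its number. Some index $i'\le i$ is marked after that, which is a contradiction.

*Step 2. The stack in a square.* For $\chi=(\chi^0,\chi^1)\in[0,1]^2$ and $b\in\{0,1\}$, let
$$T_b(\chi)=(5\chi^b,\ 5\chi^0+5\chi^1-4).$$
Both maps preserve order. Attach to each letter a condition on consecutive points $\chi,\chi'$ of the square:
$$\begin{aligned}\text{push:}&\quad\chi\le T_0(\chi'),\ \ \chi\le T_1(\chi');\\ \text{pop}_b\text{:}&\quad T_b(\chi)\le\chi';\\ \text{wait:}&\quad\chi\le\chi'.\end{aligned} \tag{A.1}$$
Letter $k$ of a word, for $k\ge0$, governs the pair $(\chi_k,\chi_{k+1})$.

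Every word has a solution with $\chi_0=0$. At a wait, keep $\chi$ fixed. At pop$_b$, put $\chi'=T_b(\chi)$. At a push matched with pop$_b$, taking $b=0$ if the push is unmatched, put
$$\chi'^b=\chi^0/5,\qquad\chi'^{1-b}=(4+\chi^1-\chi^0)/5.$$
Then $\chi'$ is in the square, $T_b(\chi')=\chi$ and $T_{1-b}(\chi')\ge\chi$. By induction, each pop restores the point held before its matching push. So the sequence stays in the square.

Now take any solution, and let a push at $k$ be matched with pop$_b$ at $l$. We claim that $\chi_l\ge\chi_{k+1}$ and $\chi_{l+1}\ge\chi_k$. The letters between $k$ and $l$ split into waits and shorter matched blocks, so the first inequality holds by induction on $l-k$. The second follows from
$$\chi_{l+1}\ge T_b(\chi_l)\ge T_b(\chi_{k+1})\ge\chi_k.$$
The same chain gives $5\chi_{k+1}^b\le1$ and $5\chi^0_{k+1}+5\chi^1_{k+1}\ge4$. Therefore
$$\chi_{k+1}^{1-b}-\chi_{k+1}^b\ge2/5. \tag{A.2}$$

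*Step 3. A recurrence that writes the word.* The word of Step 1 can be printed by a register machine started with empty registers [Minsky (1967)]. Its instructions add 1 to a register, subtract 1 from a positive register, branch on a zero test, or print a letter. Let instruction 0 be an initial jump that is never revisited. Regard a step that prints nothing as printing wait. The resulting word is computable and still has no computable predictor.

Let $I^l$ be the indicator that the current instruction is $l$, and let $\gamma^c=2^{-\text{content of register }c}$. Describe a configuration by the vector $v$ with coordinates
$$I^l,\qquad1-\gamma^c,\qquad(I^l+\gamma^c-1)^+,\qquad(I^l+2\gamma^c-2)^+,$$
for all $l\ge1$ and all $c$. The third expression equals $I^l\gamma^c$. The fourth indicates that the instruction is $l$ and register $c$ is zero.

Adding or subtracting 1 changes $\gamma^c$ by $-\frac12I^l\gamma^c$ or $I^l\gamma^c$, and $I^0=1-\sum_{l\ge1}I^l$. So the next values of all $I^l$ and $\gamma^c$ are affine in $v$. The run therefore satisfies
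$$v_0=0,\qquad v_{k+1}=(Hv_k+a)^+,\qquad0\le v_k\le\mathbf 1, \tag{A.3}$$
for a rational matrix $H$ and a rational vector $a$. For each letter $\tau$, the indicator that step $k$ prints $\tau$ is an affine function $o_\tau(v_k)$.

*Step 4. Linear inequalities that enforce the recurrence.* Choose a rational $\rho\in(0,\frac12]$ with $\rho\sum_{i,j}|H_{ij}|\le\frac14$. Let $C=\dim v+2\sum_i|a^i|$. Consider triples $(v,y,\beta)$, where $y$ is a row vector, in the box $0\le v\le\mathbf1$, $0\le y\le2\cdot\mathbf1$, $|\beta|\le C$. Start at zero and require
$$\begin{aligned}g_{k+1}&:=v_{k+1}-Hv_k-a\ge0,\\ h_k&:=\mathbf1-y_k+\rho y_{k+1}H\ge0,\\ \beta_{k+1}&=\beta_k/\rho+\mathbf1v_{k+1}-y_{k+1}a.\end{aligned} \tag{A.4}$$
For any bounded sequences $(v_k),(y_k)$ with $v_0=0$, the bilinear terms telescope:
$$\sum_{k\ge1}\rho^k(y_kg_k+h_kv_k)=\sum_{k\ge1}\rho^k(\mathbf1v_k-y_ka). \tag{A.5}$$

For a solution of (A.4), the right side is $\lim\rho^k\beta_k=0$. Hence $y_k^ig_k^i=h_k^iv_k^i=0$ for all $i$ and all $k\ge1$. Since $y_k^i+h_k^i\ge\frac12$, either $g_k^i=0$ or $v_k^i=0$. So $(v_k)$ is the run (A.3).

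Conversely, given the run, solve
$$y_k^i=1+\rho(y_{k+1}H)^i\ \text{ if }v_k^i>0,\qquad y_k^i=0\ \text{ if }v_k^i=0.$$
This is a fixed-point equation for a contraction on sequences with entries in $[0,2]$. Its solution has $y_0=0$ and $h_k\ge0$, and makes the left side of (A.5) zero. Then
$$\beta_k=-\sum_{j>k}\rho^{j-k}(\mathbf1v_j-y_ja)$$
satisfies $\beta_0=0$, $|\beta_k|\le C$ and the last equation of (A.4). So a solution exists.

*Step 5. The polytope.* Write $\beta=C(\beta^+-\beta^-)$, and take $(v,y/2,\beta^+,\beta^-,\chi)$ as a point of a unit cube. Define $\mathcal R$ by (A.4) together with all the inequalities (A.1), where those of letter $\tau$ are relaxed by $6(1-o_\tau(v))$. On the square no inequality in (A.1) can fail by more than 6. So at each step exactly the conditions of the printed letter are imposed.

By Steps 2 and 4, a path exists and every path satisfies (A.2). Let $\psi=\chi^1-\chi^0$, and let $N_b$ consist of the numbers $k+1$ such that letter $k$ is a push matched with pop$_b$. The required inequalities are (A.2). The position of the $j$th push is computable from $j$, so a computable set separating $N_0$ from $N_1$ would give a computable predictor. By Step 1 there is none. ∎
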